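\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\QM}{\mathit{QM}[g]}
\newcommand{\Sg}{\mathscr{S}[g]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Finite convergence for robust approximations of CCO]
{A short proof of finite convergence for robust approximations of
chance constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the finite convergence theorem of Rao, Yang,
Zhou and Zhong for robust approximations of chance constrained optimization
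(CCO). The main task is to show that optimal moment matrices have a flat
truncation. We apply the real Nullstellensatz to one polynomial, a product of
squared distances. Multiplying out this product displays all the column
relations that flatness requires. No Gr\"obner basis, quotient ring, theorem on
kernels of moment matrices or form of Putinar's theorem is needed. The dual
program in the original statement has to be corrected when the decision set is
not a cone, and we treat every convex decision set. An elementary proof of
asymptotic convergence is also included.
\end{abstract}

\maketitle

\section{Introduction}

In chance constrained optimization (CCO), a decision $x$ must satisfy a random
inequality $h(x,\xi)\ge 0$ with a prescribed probability. Such a constraint is
hard to handle directly. A common substitute requires the inequality for all
$\xi$ in an uncertainty set $U$. For a linear objective, the resulting
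\emph{robust approximation} is
\begin{equation}\label{eq:P}
\left\{\begin{array}{rl}
f^{\min}:=\inf\limits_{x\in X} & c^Tx\\
\st & h(x,\xi)\ge 0\quad\mbox{for all }\xi\in U.
\end{array}\right.
\end{equation}
We work in the setting of Rao, Yang, Zhou and Zhong \cite{RYZZ}. The set
$X\subseteq\re^n$ is convex, and $h(x,\xi)=(Ax+b)^T[\xi]_d$, where $[\xi]_d$
lists the monomials in $\xi=(\xi_1,\ldots,\xi_r)$ of degree at most $d$. The
uncertainty set is an ellipsoid
\[
U=\{\xi\in\re^r: g(\xi)\ge 0\},\qquad
g(\xi)=\Gamma-(\xi-\mu)^T\Lambda^{-1}(\xi-\mu),
\]
with $\Gamma>0$ and $\Lambda$ positive definite.

The algorithm of \cite{RYZZ} solves semidefinite relaxations of \eqref{eq:P} of
increasing order. It stops when the duality gap is zero and a rank condition,
called flat truncation, holds. The main convergence result is
\cite[Theorem~3.5]{RYZZ}. It says that, under strict feasibility, the algorithm
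stops if the polynomial $h(x^*,\cdot)$ at an optimizer $x^*$ lies in the
quadratic module of $g$ and vanishes at only finitely many critical points.

The proof in \cite{RYZZ} builds on \cite{Nie15}. It obtains strong duality from
the degree bounds of Nie and Schweighofer \cite{NS07}. It then introduces a
second hierarchy, for minimizing $h(x^*,\cdot)$ on $U$, and invokes Nie's flat
truncation theorem \cite[Theorem~2.2]{Nie13}. Dual solutions of mass zero are
handled separately, by \cite[Lemma~5.7]{Lau09}.

Most of the work lies inside Nie's theorem, whose proof is the closest
predecessor of ours. That proof takes a Gr\"obner basis of the vanishing ideal
of a finite set. The real Nullstellensatz puts a power of each generator in the
kernel of the moment matrix. One lemma removes the power, and another shows that
the kernel contains low degree multiples of the generators. Division by the
Gr\"obner basis then gives flatness. This scheme goes back to Lasserre, Laurent
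and Rostalski \cite{LLR08}. It is used for generalized moment problems in
\cite[Theorem~3.2]{HNY23}. A characterization of flat truncation by the support
of a quadratic module is given in \cite{BM}, and a sparse version of
\cite{LLR08} is given in \cite{BB26}.

\subsection*{Contribution}
From \cite{LLR08,Nie13} we keep the idea of evaluating a moment functional on a
Nullstellensatz identity. The simplification comes from the choice of that
identity.
\begin{itemize}
\item We use a single product $\prod_j\|\xi-\zeta_j\|^2$. A power of it is a
product of the same kind, so the exponent in the Nullstellensatz never has to be
removed. A product with $t$ factors is a sum of squares of polynomials whose
leading terms run through all monomials of degree $t$, so flatness can be read
off without any division. Such products are a familiar way to define a finite
set by one equation. To our knowledge, this use of them is new.

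\item We get strong duality from one separating hyperplane. Thus finite
convergence no longer depends on asymptotic convergence, Putinar's theorem,
representing measures or a second hierarchy. Solutions of mass zero need no
special treatment. Beyond linear algebra and elementary convexity, the only tool
is the classical real Nullstellensatz, on which the earlier proof also rests.

\item We cover every convex set $X$. The dual program displayed in \cite{RYZZ}
is the Lagrange dual when $X$ is a cone. For other sets it can have a permanent
gap, so that the literal statement fails (Example~\ref{ex:gap}). We prove the
theorem for the Lagrange dual, and deduce the literal statement in every
instance where it is true (Corollary~\ref{cor:conic}).
\end{itemize}

Section~\ref{sc:pre} fixes notation and states the Nullstellensatz.
Section~\ref{sc:lin} describes the algorithm and proves its convergence. The
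whole proof of the main theorem consists of Lemma~\ref{lem:dual},
Lemma~\ref{lem:flat} and the proof of Theorem~\ref{thm:finite}.
Section~\ref{sc:ex} has two examples, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $\re[\xi]_k$ for the space of real polynomials of degree at most $k$,
and $\mathscr{P}_k(U)$ for the cone of its members that are nonnegative on $U$.
The norm $\|\cdot\|$ is Euclidean, and $e_1,\ldots,e_r$ is the standard basis of
$\re^r$. We abbreviate $h(x,\cdot)$ to $h_x$, so that $x\mapsto h_x$ is an
affine map into $\re[\xi]_d$.

\subsection{SOS polynomials and the real Nullstellensatz}
Let $\Sigma$ be the cone of sums of squares (SOS) in $\re[\xi]$, and let
$\Sigma_{2k}=\Sigma\cap\re[\xi]_{2k}$. The quadratic module of $g$ and its
truncations are
\[
\QM=\Sigma+g\Sigma,\qquad
\QM_{2k}=\Sigma_{2k}+g\Sigma_{2k-2}\subseteq\mathscr{P}_{2k}(U).
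\]
Since there is only one generator, $\QM$ is closed under products; it is the
preordering generated by $g$. The real Nullstellensatz of Krivine and Stengle
therefore takes the following form.

\begin{theorem}[\cite{Kri64,Ste74}; see {\cite[Corollary~4.4.3]{BCR}}]
\label{thm:null}
Let $p,F\in\re[\xi]$. If $F$ vanishes on
$\{\xi\in\re^r:g(\xi)\ge0,\ p(\xi)=0\}$, then
\[
F^{2m}+\sigma=wp
\]
for some integer $m\ge1$, some $\sigma\in\QM$ and some $w\in\re[\xi]$.
\end{theorem}

\subsection{Moment matrices}
We identify a real vector $z=(z_\alpha)_{|\alpha|\le 2k}$ with the linear
functional on $\re[\xi]_{2k}$ given by $\ip{\xi^\alpha}{z}=z_\alpha$. For
$t\le k$, the moment matrix $M_t[z]=(z_{\alpha+\beta})_{|\alpha|,|\beta|\le t}$
represents the quadratic form $q\mapsto\ip{q^2}{z}$ on $\re[\xi]_t$. Put
\[
\Sg_{2k}=\{z:\ip{q}{z}\ge0\mbox{ for all }q\in\QM_{2k}\}.
\]
Equivalently, $z\in\Sg_{2k}$ when both $M_k[z]$ and the localizing matrix, which
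represents $q\mapsto\ip{gq^2}{z}$ on $\re[\xi]_{k-1}$, are positive
semidefinite.

\section{Robust approximation with a linear objective}\label{sc:lin}

We call \eqref{eq:P} \emph{strictly feasible} if $h_{\hat x}>0$ on $U$ for some
$\hat x\in X$. In \cite{RYZZ} it is also assumed that $\hat x$ is interior to
$X$ and that $X$ has a semidefinite representation. We need neither assumption.

\subsection{The semidefinite relaxation algorithm}
Let $k\ge k_0:=\max\{\lceil d/2\rceil,1\}$. The SOS approximation of order $k$
is
\begin{equation}\label{eq:sos}
f_k^{sos}:=\inf\{c^Tx:\ x\in X,\ h_x\in\QM_{2k}\}.
\end{equation}
Its Lagrange dual is
\begin{equation}\label{eq:mom}
f_k^{mom}:=\sup_{z\in\Sg_{2k}}\varphi(z),\qquad
\varphi(z):=\inf_{x\in X}\big(c^Tx-\ip{h_x}{z}\big).
\end{equation}
The definitions give $f_k^{mom}\le f_k^{sos}$ and $f^{\min}\le f_k^{sos}$.

Write $y=z|_d=(z_\alpha)_{|\alpha|\le d}$. Then
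$\varphi(z)=-b^Ty+\inf_{x\in X}(c-A^Ty)^Tx$. If $X$ is a cone, this infimum is
$0$ or $-\infty$, and \eqref{eq:mom} is exactly the program displayed in
\cite[(3.5)]{RYZZ}:
\begin{equation}\label{eq:conic}
\sup\{-b^Ty:\ c-A^Ty\in X^*,\ y=z|_d,\ z\in\Sg_{2k}\}.
\end{equation}
Here $X^*=\{v:v^Tx\ge0\mbox{ for all }x\in X\}$.

\begin{algorithm}[{\cite[Algorithm~3.1]{RYZZ}}]\label{alg}
Start with $k=k_0$.
\begin{description}
\item[Step 1] Find any optimizers $x$ of \eqref{eq:sos} and $z$ of
\eqref{eq:mom}.
\item[Step 2] Stop and return $x$ if both optimizers exist,
$f_k^{sos}=f_k^{mom}$, and
\begin{equation}\label{eq:flat}
\rank M_t[z]=\rank M_{t-1}[z]
\end{equation}
for some $t\in[k_0,k]$. In all other cases, increase $k$ by one and repeat.
\end{description}
\end{algorithm}

We use the standard Lagrange multiplier theorem (cf.\ \cite[\S8.6]{Lue69}), and
recall its proof.

\begin{lemma}\label{lem:dual}
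Let $K\subseteq\re[\xi]_{2k}$ be a convex cone containing $0$, with $h_{\hat x}$
in its interior for some $\hat x\in X$. If $v=\inf\{c^Tx:x\in X,\ h_x\in K\}$ is
finite, then some functional $z$ is nonnegative on $K$ and satisfies
$\varphi(z)\ge v$.
\end{lemma}

\begin{proof}
The convex set $\{(q-h_x,\,c^Tx+s-v):x\in X,\ q\in K,\ s>0\}$ misses the origin.
Hence there is $(z,\lambda)\ne0$ with
\[
\ip{q-h_x}{z}+\lambda(c^Tx+s-v)\ge0\qquad(x\in X,\ q\in K,\ s>0).
\]
Scaling $q$ and $s$ shows that $z$ is nonnegative on $K$ and $\lambda\ge0$. If
$\lambda=0$, then $z$ is nonnegative on the neighborhood $K-h_{\hat x}$ of $0$,
so $z=0$, a contradiction. Thus we may take $\lambda=1$. Now put $q=0$ and let
$s\to0$.
\end{proof}

\subsection{Finite convergence}
The next lemma is the core of the argument. Its conclusion can also be derived
from \cite[Theorem~2.6]{Nie13}; what is new is the proof.

\begin{lemma}\label{lem:flat}
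Suppose $p\in\QM$ has finitely many zeros in $U$. Then there is $t\ge k_0$ such
that, for all large $k$, every $z\in\Sg_{2k}$ with $\ip{p}{z}=0$ satisfies
\eqref{eq:flat}.
\end{lemma}

\begin{proof}
Choose a finite set $Z\subseteq\re^r$ that has at least $k_0$ points and
contains the zeros of $p$ in $U$. Apply Theorem~\ref{thm:null} to
$F=\prod_{\zeta\in Z}\|\xi-\zeta\|^2$, and let $\zeta_1,\ldots,\zeta_t$ list
each point of $Z$ exactly $2m$ times. We obtain
\begin{equation}\label{eq:cert}
\prod_{j=1}^t\|\xi-\zeta_j\|^2+\sigma=wp,\qquad\sigma\in\QM.
\end{equation}
By the distributive law,
\begin{equation}\label{eq:expand}
\prod_{j=1}^t\|\xi-\zeta_j\|^2=\sum_{I\in\{1,\ldots,r\}^t}q_I^2,\qquad
q_{(i_1,\ldots,i_t)}:=\prod_{j=1}^t\big(\xi_{i_j}-(\zeta_j)_{i_j}\big).
\end{equation}

Let $k\ge t$ be so large that $\sigma\in\QM_{2k}$ and $p\in\QM_{2k-2\deg w}$.
Let $z\in\Sg_{2k}$ satisfy $\ip{p}{z}=0$. For every real $s$,
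\[
0\le\ip{(w+s)^2p}{z}=\ip{w^2p}{z}+2s\ip{wp}{z},
\]
which forces $\ip{wp}{z}=0$. So \eqref{eq:cert} and \eqref{eq:expand} give
\[
\sum_I\ip{q_I^2}{z}+\ip{\sigma}{z}=0.
\]
All terms are nonnegative, hence all are zero. Since $M_t[z]$ is positive
semidefinite, the coefficient vector of each $q_I$ lies in its kernel.

Now $q_I$ equals $\xi_{i_1}\cdots\xi_{i_t}$ plus terms of lower degree, and
every monomial of degree $t$ occurs in this way. Thus each column of $M_t[z]$ of
degree $t$ is a combination of columns of lower degree. By symmetry, the same
holds for the rows. Deleting these columns and rows preserves the rank and
leaves $M_{t-1}[z]$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~3.5]{RYZZ}.

\begin{theorem}\label{thm:finite}
Let $X$ be convex. Suppose \eqref{eq:P} is strictly feasible and has an
optimizer $x^*$ such that $p:=h_{x^*}\in\QM$. Suppose also that $p$ vanishes at
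only finitely many critical points of
\begin{equation}\label{eq:inner}
\min_{\xi\in\re^r}\ p(\xi)\quad\st\quad g(\xi)\ge0.
\end{equation}
Then there is $t\ge k_0$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(i)] Both \eqref{eq:sos} and \eqref{eq:mom} have optimizers, and
$f_k^{sos}=f_k^{mom}=f^{\min}$.
\item[(ii)] Every optimizer of \eqref{eq:mom} satisfies \eqref{eq:flat}.
\end{enumerate}
In particular, Algorithm~\ref{alg} stops after finitely many steps.
\end{theorem}

\begin{proof}
Let $k\ge k_0$ be so large that $p\in\QM_{2k}$. Since $U$ is compact,
$h_{\hat x}$ is interior to $\mathscr{P}_{2k}(U)$. This cone contains
$\QM_{2k}$, so Lemma~\ref{lem:dual} with $K=\mathscr{P}_{2k}(U)$ yields
$\bar z\in\Sg_{2k}$ with
\[
f^{\min}\le\varphi(\bar z)\le f_k^{mom}\le f_k^{sos}\le c^Tx^*=f^{\min}.
\]
This proves (i). Any optimizer $z$ of \eqref{eq:mom} satisfies
\[
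f^{\min}=\varphi(z)\le c^Tx^*-\ip{p}{z}\le f^{\min},
\]
so $\ip{p}{z}=0$. A zero of $p$ in $U$ is a minimizer of \eqref{eq:inner}. It is
therefore a critical point, because $\nabla g\ne0$ wherever $g=0$. Hence $p$ has
finitely many zeros in $U$, and Lemma~\ref{lem:flat} gives (ii).
\end{proof}

This completes the proof of the main result. For a cone $X$, the programs
\eqref{eq:mom} and \eqref{eq:conic} coincide. The next corollary says what
happens if \eqref{eq:conic} is used for some other $X$. Its condition is the
strong duality asserted at the start of the proof of \cite[Theorem~3.5]{RYZZ}.

\begin{cor}\label{cor:conic}
Under the assumptions of Theorem~\ref{thm:finite}, run Algorithm~\ref{alg} with
\eqref{eq:conic} in place of \eqref{eq:mom}. It stops if and only if the vector
$y$ of moments up to degree $d$ of some finite measure on $U$ satisfies
$c-A^Ty\in X^*$ and $-b^Ty=f^{\min}$.
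\end{cor}

\begin{proof}
For large $k$, every feasible point $z$ of \eqref{eq:conic} satisfies
$-b^T(z|_d)\le\varphi(z)\le f^{\min}$. If the measure exists, its moments up to
degree $2k$ attain this bound. So \eqref{eq:conic} has optimizers and no gap.
Each of its optimizers also solves \eqref{eq:mom}, and
Theorem~\ref{thm:finite}(ii) applies.

For the converse we use \cite[Theorem~1.1]{CF05}: if $z\in\Sg_{2k}$ satisfies
\eqref{eq:flat}, then $z|_{2t}$ is the moment vector of a finite measure on $U$.
So at termination $y=z|_d$ is such a moment vector, with $c-A^Ty\in X^*$ and
$-b^Ty=f_k^{sos}\ge f^{\min}$. For every feasible point $x$ of \eqref{eq:P},
\[
c^Tx+b^Ty=(c-A^Ty)^Tx+\ip{h_x}{y}\ge0.
\]
Thus $-b^Ty=f^{\min}$.
\end{proof}

\subsection{Asymptotic convergence}
Nothing above depends on this subsection. It recovers the companion result
\cite[Theorem~3.4]{RYZZ} without the degree bounds of \cite{NS07}. We need
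Putinar's theorem \cite{Put93} for an ellipsoid, which we prove by combining
known ideas. These are perturbation by an SOS multiple of $g$
\cite{Sch05,Ave13}, the Bernstein operator on a cube \cite{DL10}, and inversion
of an operator close to the identity, as in \cite{LS21}.

\begin{lemma}\label{lem:pos}
If $p>0$ on $U$, then $p$ is interior to $\QM_{2k}$ in $\re[\xi]_{2k}$ for all
large $k$.
\end{lemma}

\begin{proof}
After an affine change of variables and a scaling, $g=1-\|\xi\|^2$. The open
sets $\{p-\lambda^2g\dist(\cdot,U)^2>0\}$ increase with $\lambda>0$ and cover
the cube $C=[-1,1]^r$, so one of them contains $C$. Approximating
$\lambda\dist(\cdot,U)$ uniformly on $C$, we find a polynomial $a$ with
$P:=p-ga^2>0$ on $C$. Consider the Bernstein operator
\[
B_Nu=\sum_{\alpha\in\{0,\ldots,N\}^r}u\Big(\frac{2\alpha}{N}-\mathbf 1\Big)
\prod_{i=1}^r\binom{N}{\alpha_i}\Big(\frac{1+\xi_i}{2}\Big)^{\alpha_i}
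\Big(\frac{1-\xi_i}{2}\Big)^{N-\alpha_i},
\]
where $\mathbf 1=(1,\ldots,1)$. It is classical that $B_N$ maps the finite
dimensional space $\re[\xi]_{\deg P}$ into itself and tends to the identity
there. So for large $N$ we have $P=B_Nu$ with $u>0$ on $C$. The cone $\QM$ is
closed under products and contains $2(1\pm\xi_i)=\|\xi\pm e_i\|^2+g$. Hence it
contains $P$, and therefore $p$.

The same argument gives $p-\delta\in\QM$ for small $\delta>0$. It remains to
show that positive constants are interior to $\QM_{2k}$. The polynomial
$\theta=\sum_{j=0}^k\|\xi\|^{2j}$ has a positive definite diagonal Gram matrix,
so it is interior to $\Sigma_{2k}$. The claim follows from
$k+1=\theta+g\sum_{0\le i<j\le k}\|\xi\|^{2i}$.
\end{proof}

In \cite{RYZZ} the dual of \eqref{eq:P} is assumed feasible. By weak duality
this implies $f^{\min}>-\infty$, which is all we use.

\begin{theorem}\label{thm:asym}
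Let $X$ be convex, let \eqref{eq:P} be strictly feasible, and let
$f^{\min}>-\infty$. Then for all large $k$, \eqref{eq:mom} has an optimizer and
$f_k^{sos}=f_k^{mom}$. This value tends to $f^{\min}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pos}, $h_{\hat x}$ is interior to $\QM_{2k}$ for large $k$,
and then $f^{\min}\le f_k^{sos}\le c^T\hat x$. Lemma~\ref{lem:dual} with
$K=\QM_{2k}$ gives the first claim. Let $x$ be feasible for \eqref{eq:P}, and
put $x_\epsilon=(1-\epsilon)x+\epsilon\hat x$ with $0<\epsilon<1$. Then
$h_{x_\epsilon}>0$ on $U$, so Lemma~\ref{lem:pos} gives
$\limsup_kf_k^{sos}\le c^Tx_\epsilon$. Let $\epsilon\to0$ and take the infimum
over $x$.
\end{proof}

\section{Examples}\label{sc:ex}

In both examples $n=1$, $c=1$ and $g=1-\|\xi\|^2$. The first shows the identity
\eqref{eq:cert} explicitly.

\begin{example}
Let $X=\re$ and $h(x,\xi)=x+p(\xi)$, where
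\[
p=\|\xi\|^2(4-\|\xi\|^2)^2=\|\xi\|^2(3+g)^2.
\]
Then $k_0=3$ and $x^*=0$, and the origin is the only zero of $p$ in $U$. The
identity
\[
\|\xi\|^6+\tfrac19\|\xi\|^6(6g+g^2)=\tfrac19\|\xi\|^4\,p
\]
has the form \eqref{eq:cert}, with $\zeta_1=\zeta_2=\zeta_3=0$. The $q_I$ are
the cubic monomials. The proof of Lemma~\ref{lem:flat} shows that
\eqref{eq:flat} holds with $t=3$ for every dual optimizer of order $k\ge7$.
\end{example}

The second shows that \eqref{eq:conic} cannot replace \eqref{eq:mom} for a
general convex set.

\begin{example}\label{ex:gap}
Let $r=1$, $X=[1,\infty)$ and $h(x,\xi)=x+\xi^2$. The point $\hat x=2$ is
interior to $X$ and strictly feasible, and $y=0$ is dual feasible. The optimizer
is $x^*=1$, and $h_{x^*}=1+\xi^2$ is SOS with no real zeros. So all hypotheses
of \cite[Theorems~3.4 and 3.5]{RYZZ} hold, and $f_k^{sos}=1$ for every $k$.
However, \eqref{eq:conic} maximizes $-z_2$ over $z\in\Sg_{2k}$ with $z_0\le1$,
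and its value is $0$. The gap never closes. In \eqref{eq:mom} the objective on
the same set is $1-z_0-z_2$. Its maximum is $1$, attained at $z=0$.
\end{example}

\section{Conclusion and Discussions}\label{sc:con}

Finite convergence of the relaxation algorithm of \cite{RYZZ} follows from one
separating hyperplane and one polynomial identity. The hyperplane closes the
duality gap. The identity \eqref{eq:cert}, once multiplied out, is a list of the
column relations that make the moment matrix flat.

The proof bounds the stopping order by the degrees in \eqref{eq:cert} and in a
representation of $h_{x^*}$ in $\QM$. It does not estimate these degrees. It
would be useful to know for which classes of chance constraints they are small.

\begin{thebibliography}{99}

\bibitem{Ave13}
Averkov, G.: Constructive proofs of some Positivstellens\"atze for compact
semialgebraic subsets of $\re^d$. \emph{J. Optim. Theory Appl.}, 158, 410--418
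(2013)

\bibitem{BM}
Baldi, L., Mourrain, B.: Exact moment representation in polynomial optimization.
arXiv:2012.14652

\bibitem{BB26}
Baumbach, T., Bender, M.: The moment method for computing real points of sparse
polynomial systems. arXiv:2609.33313 (2026)

\bibitem{BCR}
Bochnak, J., Coste, M., Roy, M.-F.: \emph{Real Algebraic Geometry}. Springer,
Berlin (1998)

\bibitem{CF05}
Curto, R., Fialkow, L.: Truncated $K$-moment problems in several variables.
\emph{J. Operator Theory}, 54, 189--226 (2005)

\bibitem{DL10}
de Klerk, E., Laurent, M.: Error bounds for some semidefinite programming
approaches to polynomial minimization on the hypercube. \emph{SIAM J. Optim.},
20, 3104--3120 (2010)

\bibitem{HNY23}
Huang, L., Nie, J., Yuan, Y.-X.: Finite convergence of Moment-SOS relaxations
with non-real radical ideals. arXiv:2309.15398 (2023)

\bibitem{Kri64}
Krivine, J.-L.: Anneaux pr\'eordonn\'es. \emph{J. Analyse Math.}, 12, 307--326
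(1964)

\bibitem{LLR08}
Lasserre, J.B., Laurent, M., Rostalski, P.: Semidefinite characterization and
computation of zero-dimensional real radical ideals. \emph{Found. Comput.
Math.}, 8, 607--647 (2008)

\bibitem{Lau09}
Laurent, M.: Sums of squares, moment matrices and optimization over polynomials.
In: \emph{Emerging Applications of Algebraic Geometry}, pp. 157--270. Springer,
New York (2009)

\bibitem{LS21}
Laurent, M., Slot, L.: An effective version of Schm\"udgen's Positivstellensatz
for the hypercube. arXiv:2109.09528 (2021)

\bibitem{Lue69}
Luenberger, D.G.: \emph{Optimization by Vector Space Methods}. Wiley, New York
(1969)

\bibitem{Nie13}
Nie, J.: Certifying convergence of Lasserre's hierarchy via flat truncation.
\emph{Math. Program.}, 142, 485--510 (2013)

\bibitem{Nie15}
Nie, J.: Linear optimization with cones of moments and nonnegative polynomials.
\emph{Math. Program.}, 153, 247--274 (2015)

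\bibitem{NS07}
Nie, J., Schweighofer, M.: On the complexity of Putinar's Positivstellensatz.
\emph{J. Complexity}, 23, 135--150 (2007)

\bibitem{Put93}
Putinar, M.: Positive polynomials on compact semi-algebraic sets. \emph{Indiana
Univ. Math. J.}, 42, 969--984 (1993)

\bibitem{RYZZ}
Rao, B., Yang, L., Zhou, G., Zhong, S.: Robust approximation of chance
constrained optimization with polynomial perturbation. arXiv:2211.13395 (2022)

\bibitem{Sch05}
Schweighofer, M.: Optimization of polynomials on compact semialgebraic sets.
\emph{SIAM J. Optim.}, 15, 805--825 (2005)

\bibitem{Ste74}
Stengle, G.: A Nullstellensatz and a Positivstellensatz in semialgebraic
geometry. \emph{Math. Ann.}, 207, 87--97 (1974)

\end{thebibliography}
\end{document}
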